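# Panel iterated filtering as an EM algorithm: a large-panel limit with application to the Neyman–Scott problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated filtering fits mechanistic models to panel data by approximating repeated Bayes updates with particles. Convergence guarantees for the panel iterated filter (PIF) fix the number of units $U$ and increase the number of particles $J$. We identify what PIF computes when both grow and $\log J=o(U)$. We assume iid units, compact parameter sets, measurement densities bounded above and below, multinomial resampling, and unique maximizers in the limiting recursion. The number of iterations is fixed as $U$ grows, and the perturbations of the shared parameter are then sent to zero.

The limit is a recursion in which Bayes' rule is applied to one point mass at a time. For a symmetric perturbation scheme, it is an EM algorithm for an integrated likelihood. We solve the limit for the Neyman–Scott variance problem, on a widening parameter interval and with small, slowly cooled Gaussian perturbations. With two observations per unit, the marginalized filter recovers $1/2$ of the true variance, as maximum likelihood does. PIF recovers $26/35$ of it with the standard perturbations, and all of it with the symmetric ones. The example also shows that, at a fixed accuracy per unit, the Monte Carlo constant in the known error bound for PIF must be exponential in $U$.

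## 1 Introduction

A panel is a collection of time series, one for each of $U$ units. Models for such data commonly have a parameter $\phi$ shared by all units and a parameter $\psi_u$ specific to unit $u$. When each unit is a partially observed Markov process, the likelihood is usually intractable. Iterated filtering (Ionides et al., 2015) maximizes it by running a particle filter repeatedly while randomly perturbing the parameters. Bretó et al. (2020) adapted this method to panels, obtaining the panel iterated filter (PIF).

Building on Chen et al. (2025), Wheeler, Abkemeier and Ionides (2025, Theorem 1) showed that the mean $\bar\Theta^M$ of $J$ particles after $M$ iterations of PIF satisfies
$$
E|\bar\Theta^M-\hat\theta|\le C_M/\sqrt J+\epsilon_M,\qquad \epsilon_M\to0, \tag{1}
$$
where $\hat\theta$ is the maximum likelihood estimate (MLE) for a fixed dataset. They suggested, without proof, that $C_M$ is exponential in $U$. They also introduced the marginalized filter (MPIF), which does not resample the parameters of other units. They describe it as accepting a small bias in return for lower Monte Carlo variance, and in their experiments it reaches higher likelihoods than PIF.

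Standard results on high-dimensional filtering do not settle how PIF behaves. The collapse proved by Bengtsson et al. (2008) arises when many coordinates enter a single weight, whereas each weight in PIF involves one unit. Treating coordinates one at a time can stabilize a filter (Beskos et al., 2017). Bounds for block filters (Rebeschini and van Handel, 2015; Ning and Ionides, 2023) concern algorithms that already localize the resampling.

We show that, on large panels, particle depletion has a deterministic effect that can be calculated. Under the assumptions listed in the abstract, PIF and MPIF converge to two different recursions (Theorem 1). The PIF limit is the same for every diverging, subexponential number of particles. For a fixed symmetric perturbation, it is an EM algorithm in the sense of Neal and Hinton (1998), and its objective is the likelihood with the $\psi_u$ integrated out (Theorem 2).

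This distinction matters statistically. Maximizing over many unit-specific parameters can make the MLE of $\phi$ inconsistent (Neyman and Scott, 1948), and integrating them out is a classical remedy (Berger et al., 1999; Arellano and Bonhomme, 2009). In the Neyman–Scott model with small, slowly cooled perturbations, the MPIF limit has the full bias of the MLE. The PIF limit reduces this bias or removes it, depending on when the perturbations are applied (Theorem 3). The exponential lower bound for Eq. (1) follows as Corollary 1.

Section 2 describes the algorithms and their limits. Section 3 studies the PIF recursion, first in general and then in the Gaussian example. The proofs are in the appendices.

## 2 Iterated filtering for large panels

Unit $u\in1{:}U$ has a latent Markov process $X_{u,0:N}$ and data $Y_u=Y_{u,1:N}$. Its initial, transition and measurement densities depend on $\phi\in\Theta_\phi$ and $\psi_u\in\Theta_\psi$. We treat $Y_1,Y_2,\dots$ as independent copies of a random series $Y$. The model need not be correctly specified, and $N$ is fixed.

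In iteration $m$, a perturbation of $\phi$ is a draw from $\mathcal N[\phi,\tau_m^2I]$ conditioned to lie in $\Theta_\phi$. The perturbations of $\psi_u$ are arbitrary Markov kernels $H_{m,0},\dots,H_{m,N+1}$ on $\Theta_\psi$.

> **Algorithm 1.** For each $m\in1{:}M$ and then each $u\in1{:}U$, update the $J$ particles as follows.
>
> 1. Perturb $\phi$, apply $H_{m,0}$ to $\psi_u$, and draw $X_{u,0}$.
> 2. For $n\in1{:}N$:
>    - Perturb $\phi$, apply $H_{m,n}$ to $\psi_u$, and simulate $X_{u,n}$.
>    - Weight each particle by the measurement density of $Y_{u,n}$.
>    - Draw $J$ parents independently, with probabilities proportional to the weights. PIF copies the whole parent. MPIF copies only its $(X_{u,n},\phi,\psi_u)$.
> 3. Apply $H_{m,N+1}$ to $\psi_u$.

The exit kernel $H_{m,N+1}$ is usually the identity. In the notation of Wheeler et al., a nontrivial one can be absorbed into the first perturbation for the next unit.

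Let $\boldsymbol\phi=(\phi^{(0)},\dots,\phi^{(N)})$ and $\boldsymbol\psi=(\psi^{(0)},\dots,\psi^{(N)})$. Write $f(y;\boldsymbol\phi,\boldsymbol\psi)$ for the likelihood of one unit when $(\phi^{(n)},\psi^{(n)})$ is used at time $n$. A single value in place of a path denotes a constant path. Generate $\psi^{(0)},\dots,\psi^{(N+1)}$ from $\psi$ by applying the kernels in turn, and define
$$
Q_m(y,\boldsymbol\phi,\psi,\cdot)=E\big[f(y;\boldsymbol\phi,\boldsymbol\psi)\,1\{\psi^{(N+1)}\in\cdot\}\big],\qquad
z_m(y,\boldsymbol\phi,\psi)=Q_m(y,\boldsymbol\phi,\psi,\Theta_\psi).
$$

The initial unit-specific values are drawn from a law $\nu_0$. Starting from $\nu_0^y=\pi_0^y=\nu_0$, we define two recursions. The first is
$$
\phi_m=\arg\max_\phi E\!\int\!\log z_m(Y,\phi,\psi)\,\nu_{m-1}^Y(d\psi),\qquad
\nu_m^y=\int\frac{Q_m(y,\phi_m,\psi,\cdot)}{z_m(y,\phi_m,\psi)}\,\nu_{m-1}^y(d\psi). \tag{2}
$$
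The second is
$$
\phi'_m=\arg\max_\phi E\log\!\int\! z_m(Y,\phi,\psi)\,\pi_{m-1}^Y(d\psi),\qquad
\pi_m^y=\frac{\int Q_m(y,\phi'_m,\psi,\cdot)\,\pi_{m-1}^y(d\psi)}{\int z_m(y,\phi'_m,\psi)\,\pi_{m-1}^y(d\psi)}. \tag{3}
$$
Eq. (3) applies Bayes' rule to the whole distribution of $\psi$. Eq. (2) applies it to each point mass and then averages, so the old values of $\psi$ never compete with each other. We call Eq. (2) the *pointwise Bayes map*.

We write $T\leadsto0$ if for every $\epsilon>0$ there is a $\tau_0>0$ with the following property. For any fixed $\tau_1,\dots,\tau_M\in(0,\tau_0]$,
$$
\limsup \mathbb P(|T|>\epsilon)\le\epsilon
$$
along every sequence with $U,J\to\infty$. For PIF, the sequences must also satisfy $\log J=o(U)$. Probabilities cover both the data and the algorithm.

Let $\Psi^m_{u,j}$ be the value of $\psi_u$ in particle $j$ at the end of iteration $m$. Let $\Phi^{F,m}_{u,j}$ be the value of $\phi$ in particle $j$ just after unit $u$. Let $\Phi^{A,m}_{u,j}$ be the value at that time on the ancestral line of the particle that has index $j$ at the end of the iteration.

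**Theorem 1.** *Fix $M$ and assume (A1)–(A4) of Appendix A. Let $m\le M$, and let $g(y,\psi)$ be measurable, with $|g|$ bounded by an integrable function of $y$.*

*(a) If the first $M$ maximizers in Eq. (2) are unique, then PIF satisfies*
$$
\max_j\frac1U\sum_u|\Phi^{A,m}_{u,j}-\phi_m|\leadsto0,\qquad
\max_j\Big|\frac1U\sum_ug(Y_u,\Psi^m_{u,j})-E\!\int\! g(Y,\psi)\,\nu_m^Y(d\psi)\Big|\leadsto0 .
$$

*(b) If the first $M$ maximizers in Eq. (3) are unique, then MPIF satisfies*
$$
\frac1{UJ}\sum_{u,j}|\Phi^{F,m}_{u,j}-\phi'_m|\leadsto0,\qquad
\frac1U\sum_u\Big|\frac1J\sum_jg(Y_u,\Psi^m_{u,j})-\int\! g(Y_u,\psi)\,\pi_m^{Y_u}(d\psi)\Big|\leadsto0 .
$$

*Proof outline.* The descendants of a starting particle in PIF form a family. A family that survives an iteration can rarely have been small, because a small family risks extinction at every step. This gives a lower bound on the likelihood estimate of the filter. Combined with unbiasedness, the bound rules out ancestral lines that are exponentially unlikely under the posterior started from their founder. That posterior keeps $\phi$ near $\phi_m$, and given the path of $\phi$ it updates the units independently. Appendix B gives the details.

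Part (a) holds for all particles at once, so choosing the best particle does not avoid it. We describe $\phi$ over a whole pass because, with $\tau_m$ fixed, it keeps fluctuating from unit to unit however large the panel is. The theorem makes no claim about its value after the very last unit.

The range of $J$ in (a) cannot be extended to $\log J=O(U)$. With no shared parameter, the exact Bayes map consists of independent copies of Eq. (3), and PIF follows it when $J\ge e^{CU}$ for a sufficiently large $C$ (Appendix B.5).

## 3 Iterating pointwise Bayes maps

Iterated Bayes maps concentrate because each iteration contributes another power of the likelihood. The pointwise map instead advances a Markov chain, and this chain can have an ordinary posterior as its invariant law.

Let $\mu$ be a probability on $\Theta_\psi$. Let $H(\psi,d\psi')=h(\psi,\psi')\mu(d\psi')$ be a Markov kernel whose density $h$ is symmetric and bounded away from zero and infinity. A truncated Gaussian kernel on a box has this form for a suitable $\mu$, whatever its variance. Apply $H$ on entering and on leaving each unit, with no perturbation of $\psi_u$ in between. Then $z=z_m$ does not depend on $m$. Define
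$$
\bar f(y;\phi)=\int f(y;\phi,\psi)\,\mu(d\psi),\qquad
\ell_\mu(\phi)=E\log\bar f(Y;\phi),\qquad
p_\phi^y(d\psi)=\frac{z(y,\phi,\psi)}{\bar f(y;\phi)}\,\mu(d\psi).
$$
Here $\ell_\mu$ is the expected integrated log-likelihood. The law $p^y_\phi$ is the posterior of $\psi$ under the prior $\mu$, followed by one step of $H$.

**Theorem 2.** *Assume (A1)–(A3) and use this perturbation scheme. Suppose that $\log f(y;\phi,\psi)$ is continuously differentiable in $\phi$, with gradient bounded by an integrable function of $y$. Then every solution of Eq. (2) satisfies*
$$
E\,\mathrm{KL}\big(\nu_m^Y\,\|\,p_{\phi_m}^Y\big)\to0 .
$$
*Every limit point $\phi_\infty$ of $(\phi_m)$ satisfies $\nabla\ell_\mu(\phi_\infty)\cdot(\phi-\phi_\infty)\le0$ for all $\phi\in\Theta_\phi$. In particular, interior limit points are stationary points of $\ell_\mu$.*

The proof, in Appendix C, uses the free energy of Neal and Hinton (1998). For Gaussian $H$, the chain on $\psi$ is a version of the proximal sampler of Lee et al. (2021). Algorithms that deliberately alternate a sampling step with a parameter update are well known (De Bortoli et al., 2021; Kuntz et al., 2023). Theorem 1 shows that depletion turns PIF into such an algorithm. However small the fixed perturbation is, the limiting unit-specific values retain the spread of a posterior sample.

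### 3.1 Bias for Gaussian models

We now allow cooling and the standard perturbations. Consider the Neyman–Scott model, in which $Y_{u,1},\dots,Y_{u,N}$ are independent $\mathcal N[\psi_u,\phi]$ variables and $N\ge2$. This is the model in Section 4.1 of Wheeler et al., with the variance made a shared parameter. Suppose that the true variance is $1$ and the true means are iid and bounded. The unconstrained MLE of $\phi$ tends to $1-1/N$.

Take $\Theta_\phi=[1/4,2]$ and $\Theta_\psi=[-A,A]$. Let $\nu_0$ be $\mathcal N[0,\sigma_0^2]$ and let $H_{m,n}(\psi,\cdot)$ be $\mathcal N[\psi,a_n\sigma_m^2]$, each conditioned to lie in $\Theta_\psi$. We consider three patterns, in which the unlisted $a_n$ are zero:

- *standard:* $a_0=\dots=a_N=1$;
- *entry only:* $a_0=1$;
- *entry and exit:* $a_0=a_{N+1}=1$.

Assumptions (A1)–(A3) hold for finite $A$. Eqs. (2) and (3) also make sense for $A=\infty$.

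**Theorem 3.** *There is a $\bar\sigma>0$, depending on $N$ and the bound on the true means, such that the following holds for each pattern and every schedule with $0<\sigma_m\le\bar\sigma$ for $m\ge0$ and $\sigma_m\to0$.*

*(a) For each $M$, the first $M$ maximizers in Eqs. (2) and (3) are unique for $A=\infty$ and for all large $A$. As $A\to\infty$, they converge to their values at $A=\infty$. So do the joint moments of $(Y,\psi)$ under $\nu_m^Y$ and $\pi_m^Y$.*

*(b) For $A=\infty$, the MPIF recursion satisfies $\phi'_m\to1-1/N$.*

*(c) For $A=\infty$, the PIF recursion satisfies $\phi_m\to\kappa$ for some $\kappa>1-1/N$. If $\sum_m\sigma_m^2=\infty$, then*
$$
\kappa=\begin{cases}
1+\dfrac{N^2-6N-19}{3(N+3)(N^2+2N-1)}&\text{standard},\\[2mm]
1-\dfrac1{2N-1}&\text{entry only},\\[2mm]
1&\text{entry and exit}.
\end{cases}
$$

The proof is in Appendix D. To combine Theorems 1 and 3, take the limits $U,J\to\infty$, then $\tau_{1:M}\to0$, then $A\to\infty$, and finally $M\to\infty$. When $\sum\sigma_m^2=\infty$, the variance averaged over the last pass has the following limits. The true value is $1$.

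| | $N=2$ | $N=3$ | $N=5$ | $N=10$ |
|---|---|---|---|---|
| MPIF (and the MLE) | 0.500 | 0.667 | 0.800 | 0.900 |
| PIF, entry only | 0.667 | 0.800 | 0.889 | 0.947 |
| PIF, standard | 0.743 | 0.889 | 0.971 | 1.005 |
| PIF, entry and exit | 1 | 1 | 1 | 1 |

The PIF values can also be read from the final swarm alone. Taking $g=N^{-1}\sum_n(y_n-\psi)^2$ in Theorem 1 and using Eq. (11) below, the mean squared residual of every particle tends to $\kappa$. Hence, even after $\phi$ is optimized, every particle falls short of the maximum log-likelihood by
$$
\frac N2\log\frac{\kappa}{1-1/N} \tag{4}
$$
per unit. Nevertheless $|\kappa-1|<1/N$ for all three patterns and all $N\ge2$. In this example, the algorithm with the lower likelihood gives the better estimate.

The gap from the MLE persists for every schedule in Theorem 3, however fast it cools.

**Corollary 1.** *Take the standard pattern, a schedule as in Theorem 3, and a starting swarm satisfying (A4).*

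*(a) There is an $\epsilon_0>0$ such that, for every $M$, all large $A$ and all sufficiently small $\tau_{1:M}$, there is a $c>0$ for which PIF satisfies*
$$
\mathbb P\big(|\bar\Theta^M-\hat\theta|\ge\epsilon_0\sqrt U\big)\ge3/4\qquad\text{whenever } U\ge1/c\text{ and }1/c\le J\le e^{cU}.
$$

*(b) For every $\epsilon>0$ there is an $M$ such that, for all large $A$ and all sufficiently small $\tau_{1:M}$, there is a $c>0$ for which MPIF satisfies*
$$
\mathbb P\big(|\bar\Theta^M-\hat\theta|\le\epsilon\sqrt U\big)\ge3/4\qquad\text{whenever } U,J\ge1/c .
$$

In (a), take $U$ large and $J=\lfloor e^{cU}\rfloor$. With probability at least $1/2$ over the data, the conditional expected error is at least $\epsilon_0\sqrt U/2$. For these datasets, any bound of the form (1) must have
$$
\epsilon_M\ge\tfrac14\epsilon_0\sqrt U\qquad\text{or}\qquad C_M\ge\tfrac14\epsilon_0\sqrt{U\lfloor e^{cU}\rfloor}.
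$$
Thus Eq. (1) cannot guarantee a small error per unit with a constant that is subexponential in $U$.

## 4 Discussion

In the regime studied here, marginalization changes the quantity being computed. MPIF preserves the competition among values of each unit-specific parameter, and PIF loses it. Comparing the likelihoods they attain measures their success as optimizers, but Theorem 3 shows that it can rank their estimates of a shared parameter in the wrong order. This is not a general recommendation of PIF. The bias of an integrated likelihood depends on the integrating measure (Arellano and Bonhomme, 2009), which here is set by the perturbation kernel.

For the standard pattern, the shortfall in Eq. (4) tends to $2/3$ as $N\to\infty$. Bretó et al. (2020, Section 5) reported a shortfall of about $0.6$ per parameter for PIF on a Gompertz panel with $U=50$ and $N=100$. Our theorems do not cover that experiment, but the agreement suggests that the limit may be relevant at moderate sizes.

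The main restriction is that $M$ is fixed before $U$ grows. Over a number of iterations that grows quickly with $U$, selection among families may accumulate and move PIF toward the MLE. Other resampling schemes, and measurement densities that are not bounded below, also remain to be treated.

## References

Arellano, M. and Bonhomme, S. (2009). Robust priors in nonlinear panel data models. *Econometrica* 77, 489–536.

Bengtsson, T., Bickel, P. and Li, B. (2008). Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems. arXiv:0805.3034.

Berger, J. O., Liseo, B. and Wolpert, R. L. (1999). Integrated likelihood methods for eliminating nuisance parameters. *Statistical Science* 14, 1–28.

Beskos, A., Crisan, D., Jasra, A., Kamatani, K. and Zhou, Y. (2017). A stable particle filter for a class of high-dimensional state-space models. *Advances in Applied Probability* 49, 24–48.

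Bretó, C., Ionides, E. L. and King, A. A. (2020). Panel data analysis via mechanistic models. *Journal of the American Statistical Association* 115, 1178–1188.

Chen, Y., Gerber, M., Andrieu, C. and Douc, R. (2025). Self-organizing state-space models with artificial dynamics. arXiv:2409.08928.

De Bortoli, V., Durmus, A., Pereyra, M. and Vidal, A. F. (2021). Efficient stochastic optimisation by unadjusted Langevin Monte Carlo. *Statistics and Computing* 31, 29.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Gerber, M. and Douc, R. (2022). A global stochastic optimization particle filter algorithm. *Biometrika* 109, 937–955.

Ionides, E. L., Nguyen, D., Atchadé, Y., Stoev, S. and King, A. A. (2015). Inference for dynamic and latent variable models via iterated, perturbed Bayes maps. *PNAS* 112, 719–724.

Kuntz, J., Lim, J. N. and Johansen, A. M. (2023). Particle algorithms for maximum likelihood training of latent variable models. *AISTATS*.

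Lee, Y. T., Shen, R. and Tian, K. (2021). Structured logconcave sampling with a restricted Gaussian oracle. *COLT*.

Neal, R. M. and Hinton, G. E. (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 355–368.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Ning, N. and Ionides, E. L. (2023). Iterated block particle filter for high-dimensional parameter learning: Beating the curse of dimensionality. *Journal of Machine Learning Research* 24.

Rebeschini, P. and van Handel, R. (2015). Can local particle filters beat the curse of dimensionality? *Annals of Applied Probability* 25, 2809–2866.

Wheeler, J., Abkemeier, A. J. and Ionides, E. L. (2025). Iterating marginalized Bayes maps for likelihood maximization with application to nonlinear panel models. arXiv:2511.17438.

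## Appendix A. Assumptions for Theorem 1

**(A1)** $\Theta_\phi\subset\mathbb R^d$ is a compact box with nonempty interior, and $\Theta_\psi$ is a compact subset of a Euclidean space. The model and the kernels do not depend on $u$, $U$ or $J$.

**(A2)** There is a function $k$ with $Ek(Y)<\infty$ such that
$$
\sum_{n=1}^N\sup_{x,\phi,\psi}\big|\log f_{Y_n|X_n}(y_n\mid x;\phi,\psi)\big|\le k(y).
$$

**(A3)** For each $y$, the function $f(y;\boldsymbol\phi,\boldsymbol\psi)$ is continuous in $(\boldsymbol\phi,\boldsymbol\psi)$.

**(A4)** The starting values $\Psi^0_{u,j}$ are iid from $\nu_0$ and independent of the data. The law $\nu_0$ may be a point mass. The starting values of $\phi$ are arbitrary.

Condition (A2) is an integrable version of the boundedness condition of Bretó et al. (2020). It implies $|\log z_m|\le k(y)$.

Let $\omega(y,\delta)$ be the largest change in $\log f(y;\boldsymbol\phi,\boldsymbol\psi)$ when each $\phi^{(n)}$ moves by at most $\delta$. Since $\omega\le2k$, compactness and dominated convergence give $E\omega(Y,\delta)\to0$ as $\delta\to0$. Such a move changes $\log z_m$ by at most $\omega(y,\delta)$. It changes the mean of a function bounded by one under $Q_m/z_m$ by at most $4\omega(y,\delta)$.

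## Appendix B. Proof and discussion of Theorem 1

We use induction on $m$, and omit $m$ from $Q$, $z$ and $\tau$. Write $k_u=k(Y_u)$. Let $W_\phi$ denote the law of the perturbation walk started at $\phi$, and also expectation under it. Let $\boldsymbol\phi_u$ be the part of the walk within unit $u$.

We will divide the units into blocks of fixed length. The boundedly many units left over change each sum and each log normalizing constant by $O_{\mathbb P}(1)$, so we ignore them. It suffices to treat bounded test functions. Dominated ones follow by truncation and the law of large numbers for the data.

### B.1 Surviving families

**Lemma 1.** *Let $R$ be the average of $J$ iid nonnegative variables with mean one, whose nonzero values lie in an interval $[a,Ka]$.*

*(i) For $0<\lambda\le1$, we have $E[R^{-\lambda};R>0]\le(2K)^\lambda$.*

*(ii) Given $K$ and $\epsilon>0$, there are $\lambda\in(0,1]$ and $J_0$, depending only on these, such that $E[R^{-\lambda};R>0]\le e^{\lambda\epsilon}$ for all $J\ge J_0$.*

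*Proof.* Let $n\sim\mathrm{Binomial}(J,p)$ count the nonzero terms, and put $s=Jp$. The mean constraint gives $pa\le1\le pKa$. Therefore $R\ge n/(Ks)$ and $\operatorname{Var}R\le K/s$. The binomial bounds $E[1/(n+1)]\le1/s$ and $E[1/\{(n+1)(n+2)\}]\le1/s^2$ then give
$$
E[R^{-1};R>0]\le2K,\qquad E[R^{-2};R>0]\le6K^2 .
$$
By Hölder's inequality,
$$
E[R^{-\lambda};R>0]\le E[R^{-1};R>0]^\lambda\,\mathbb P(R>0)^{1-\lambda}, \tag{5}
$$
which proves (i).

For (ii), put $s_0=6K^3/\epsilon^2$. Since $R^{-1}=1+(1-R)/R$, the Cauchy–Schwarz inequality gives $E[R^{-1};R>0]\le1+(6K^3/s)^{1/2}$. If $s\ge s_0$, the right side of (5) is therefore at most $e^{\lambda\epsilon}$.

If $s<s_0$ and $J\ge2s_0$, then $\mathbb P(R=0)=(1-p)^J\ge e^{-2s_0}$. The right side of (5) is at most $(2K)^\lambda(1-e^{-2s_0})^{1-\lambda}$, which is below one for small $\lambda$. ∎

Now consider one iteration of PIF. Let $\mathcal F$ be generated by the data and the starting particles $(\Phi_i,\Psi_{1:U,i})$. Each final particle $j$ descends from a founder $a(j)$. Its *history* is its ancestral path $\boldsymbol\phi_{1:U}$ together with its new values $\psi'_{1:U}$. Define the measure
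$$
\Gamma_i=W_{\Phi_i}(d\boldsymbol\phi_{1:U})\prod_uQ(Y_u,\boldsymbol\phi_u,\Psi_{u,i},d\psi'_u)
$$
on histories, and let $Z_i$ be its total mass.

**Lemma 2.** *Fix $\tau,c>0$, and let $U,J\to\infty$ with $\log J=o(U)$. Let $\mathcal A_1,\dots,\mathcal A_J$ be sets of histories, determined by $\mathcal F$, with $\Gamma_i(\mathcal A_i)\le e^{-cU}Z_i$. With probability tending to one, no final particle $j$ has its history in $\mathcal A_{a(j)}$.*

*Proof.* Number the weighting steps $t=1,\dots,T=UN$. Let $\xi_{t,j}$ be particle $j$, with its founder and ancestry, at the moment it is weighted. Let $\hat Z_t$ be the product of the average weights up to step $t$, with $\hat Z_0=1$. Let $\beta_t(\xi)$ be the expected product of the weights at steps $t,\dots,T$ for a single particle that starts from $\xi$ and is never resampled. Put
$$
V^i_t=\hat Z_{t-1}\sum_{j:\ \xi_{t,j}\text{ has founder }i}\beta_t(\xi_{t,j}).
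$$
Given the past, the particles $\xi_{t+1,j}$ are iid. Averaging over the choice of parent shows that $V^i_t$ is a martingale. This is the usual unbiasedness argument (Del Moral, 2004). The same calculation, with the indicator of $\mathcal A_i$ included in $\beta_t$, gives
$$
E\Big[\hat Z_T\,\#\{j:a(j)=i,\ \text{history of }j\in\mathcal A_i\}\,\Big|\,\mathcal F\Big]=\Gamma_i(\mathcal A_i). \tag{6}
$$

Let $K_\tau$ be the ratio of the largest to the smallest value of the perturbation density for $\phi$. Suppose step $t$ belongs to unit $u$. The product of the remaining weights of this unit lies in $[e^{-k_u},e^{k_u}]$. Members of one family have the same $\psi_{u'}$ for all $u'>u$. Their expected weight from later units therefore varies only through $\phi$, and by a factor of at most $K_\tau$. So within a family, $\beta_t$ varies by a factor of at most $K_u=K_\tau e^{2k_u}$.

It follows that $V^i_1\ge Z_i/K_1$. It also follows that, given the past and $V_{t-1}^i>0$, Lemma 1 applies to $V^i_t/V^i_{t-1}$ with constant $K_u$. No comparison between different families is needed.

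Set $\epsilon=c/(8N)$ and choose $K$ with $E[\log(2K_1);K_1>K]<\epsilon$. Take $\lambda$ from Lemma 1(ii), and use Lemma 1(i) at units with $K_u>K$. For large $J$,
$$
E\big[(V^i_T/V^i_1)^{-\lambda};V^i_T>0\mid\mathcal F\big]\le\exp\Big(\lambda N\sum_u\big[\epsilon+\log(2K_u)1\{K_u>K\}\big]\Big).
$$
The right side does not depend on $i$, and is at most $e^{2\lambda N\epsilon U}$ with probability tending to one. On that event, Markov's inequality bounds the conditional probability that $0<V^i_T<e^{-3N\epsilon U}V^i_1$ for some $i$ by $Je^{-\lambda N\epsilon U}\to0$.

Since $V^i_T\le J\hat Z_T$, with probability tending to one every founder with a surviving descendant satisfies
$$
\hat Z_T\ge e^{-3N\epsilon U}Z_i/(JK_1)\ge e^{-cU/2}Z_i .
$$
By Eq. (6) and Markov's inequality, the probability that this holds and a descendant of $i$ has its history in $\mathcal A_i$ is at most $e^{-cU/2}$. Summing over $i$ completes the proof. ∎

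### B.2 The shared parameter

The next lemma says that a slowly moving parameter concentrates at the maximizer of the average log-likelihood. Related results for exact filters were proved by Gerber and Douc (2022) and Chen et al. (2025). We need a version on the exponential scale.

Let $G$ be continuous on $\Theta_\phi$, with unique maximizer $\phi^*$ and maximum $G^*$. Given $\eta>0$, choose $\Delta\in(0,1]$ so that $G\le G^*-\Delta$ at distance $\eta/2$ or more from $\phi^*$.

Consider $B$ consecutive units, divided into blocks $I$ of length $b$. Let $\ell_u(\boldsymbol\phi)$ be functions with $|\ell_u|\le k_u$ and modulus of continuity $\omega(Y_u,\cdot)$. For $0<\delta\le\eta/2$ and $k_0>0$, set
$$
D_I=\sup_\phi\Big|\sum_{u\in I}\{\ell_u(\phi)-G(\phi)\}\Big|,\qquad
\mathcal E=\sum_ID_I+\sum_u\big[\omega(Y_u,\delta)+k_u1\{k_u>k_0\}\big].
$$
Call a block *bad* if the walk is farther than $\eta$ from $\phi^*$ at some time within it. Let $B_{\rm bad}$ count the units in bad blocks.

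**Lemma 3.** *Fix $\eta,\delta,b,k_0$ and $\epsilon>0$. For all sufficiently small $\tau$ there is a $C_\tau<\infty$ such that, for every $B$, starting point $\phi$, dataset and choice of the $\ell_u$,*
$$
\log W_\phi\big[e^{\sum_u\ell_u(\boldsymbol\phi_u)}\big]\ge B(G^*-\epsilon)-\mathcal E-C_\tau, \tag{7}
$$
$$
\log W_\phi\big[e^{\sum_u\ell_u(\boldsymbol\phi_u)+\Delta B_{\rm bad}}\big]\le B(G^*+\epsilon)+\mathcal E. \tag{8}
$$

*Proof.* Choose a cube $\mathcal C\subset\Theta_\phi$ of side $4r$ and diameter at most $\delta$, at whose center $G\ge G^*-\epsilon/2$. Let $\mathcal C'$ be the concentric cube of side $2r$. The first perturbation lands in $\mathcal C'$ with probability at least some $c_\tau>0$.

Fix an integer $h\ge 2d(N+1)(\log3)/\epsilon$. For small $\tau$, an untruncated walk of $h$ steps from $\mathcal C'$ stays in $\mathcal C$ and ends in $\mathcal C'$ with probability at least $3^{-d}$. Indeed, it suffices that each coordinate stays within $r$ of its start and has net displacement toward the center. Truncation only increases the transition density inside $\Theta_\phi$.

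The walk therefore stays in $\mathcal C$ for all $B$ units with probability at least $c_\tau3^{-d}e^{-B\epsilon/2}$. On this event $\sum\ell_u\ge B(G^*-\epsilon/2)-\mathcal E$, which proves Eq. (7).

Call a block *fast* if the walk moves more than $\delta$ from its position at the start of the block. A block that is not fast contributes at most $bG^*+D_I+\sum_{u\in I}\omega(Y_u,\delta)$ to the exponent in Eq. (8). This includes the term $\Delta b$ if the block is bad, since it then starts where $G\le G^*-\Delta$. A fast block contributes at most $bG^*+\Lambda+\sum_{u\in I}k_u1\{k_u>k_0\}$, where $\Lambda=b(k_0+1+|G^*|)$.

Given the past, a block is fast with probability at most some $p_\tau$, and $p_\tau\to0$ as $\tau\to0$. The left side of Eq. (8) is thus at most $BG^*+\mathcal E+(B/b)\log(1+p_\tau e^\Lambda)$. This proves Eq. (8) for small $\tau$. ∎

In both applications below, $G$ is the objective in Eq. (2) or (3). It is the mean of a continuous random function $\ell^0(\phi)$ bounded by $k(Y)$. Let $D^0$ be the block discrepancy of $b$ independent copies of $\ell^0$. The uniform law of large numbers gives $ED^0/b\to0$. Given $\eta$, we set $\epsilon=\Delta\eta/8$ and choose $\delta$, $k_0$ and $b$ so that
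$$
ED^0/b+E\omega(Y,\delta)+E[k(Y);k(Y)>k_0]<\epsilon/2. \tag{9}
$$

### B.3 Proof of part (a)

Let $\bar\nu_m$ be the law of $(Y,\psi)$ when $\psi\mid Y\sim\nu_m^Y$. We prove a stronger statement. For every $r$ and every bounded measurable function $F$ of $r$ pairs,
$$
\max_j\Big|\frac rU\sum_{I}F\big((Y_u,\Psi^m_{u,j})_{u\in I}\big)-\bar\nu_m^{\otimes r}(F)\Big|\leadsto0, \tag{$\mathrm H_m$}
$$
where $I$ runs over consecutive blocks of length $r$. For $m=0$, this follows from Hoeffding's inequality conditional on the data, a union bound over $j$, and the law of large numbers.

Assume $(\mathrm H_{m-1})$. Fix $r$, a function $|F|\le1$, and $\eta>0$. Choose the constants in Eq. (9), with $b$ a multiple of $r$. For founder $i$, apply Lemma 3 to $\ell_u=\log z(Y_u,\cdot,\Psi_{u,i})$, and call the error term $\mathcal E_i$.

The discrepancy $D_I$ is a dominated function of a block of pairs. By $(\mathrm H_{m-1})$ and Eq. (9), we have $\max_i\mathcal E_i\le\epsilon U$, outside an event whose limiting probability is arbitrarily small when $\tau_0$ is small. When this bound holds, Eqs. (7) and (8) give
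$$
\Gamma_i(B_{\rm bad}\ge\eta U)/Z_i\le e^{-\Delta\eta U+4\epsilon U+C_\tau}=e^{-\Delta\eta U/2+C_\tau}.
$$

Under $\Gamma_i/Z_i$, the $\psi'_u$ are independent given the path of $\phi$. By Hoeffding's inequality, the block average of $F$ differs from its conditional mean by more than $\eta$ with probability at most $2e^{-\eta^2U/(2r)}$. Apply Lemma 2 to the union of these two exceptional sets, taking $\mathcal A_i$ empty if $\mathcal E_i>\epsilon U$. With probability tending to one, no final particle has its history in $\mathcal A_{a(j)}$.

If a history has $B_{\rm bad}<\eta U$, its average distance from $\phi_m$ is at most $\eta(1+\operatorname{diam}\Theta_\phi)$. This proves the first assertion of (a).

Let $\tilde F$ be the expectation of $F$ after each $\psi_u$ is updated independently by $Q/z$ at $\phi_m$. By Eq. (2), $\bar\nu_{m-1}^{\otimes r}(\tilde F)=\bar\nu_m^{\otimes r}(F)$. Outside the two exceptional sets, the block average of $F$ for particle $j$ differs from the block average of $\tilde F$ for its founder by at most
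$$
3\eta+\frac{4r}U\sum_u\omega(Y_u,\eta).
$$
Applying $(\mathrm H_{m-1})$ to $\tilde F$ and letting $\eta\to0$ proves $(\mathrm H_m)$. The case $r=1$ is the second assertion. ∎

### B.4 Proof of part (b)

The second assertion of (b) holds at $m=0$ by (A4). Assume it holds at $m-1$. Let $\hat\pi_u$ be the empirical law of $\Psi^{m-1}_{u,1:J}$. MPIF leaves these values untouched until it reaches unit $u$. Set
$$
\ell_u(\boldsymbol\phi)=\log\int z(Y_u,\boldsymbol\phi,\psi)\,\hat\pi_u(d\psi),
$$
and define $\ell^0_u$ in the same way with $\pi_{m-1}^{Y_u}$ in place of $\hat\pi_u$.

Apply the induction hypothesis to $e^{-k}z$ for each $\phi$ in a finite net. The modulus $\omega$ and the bound $|\ell_u-\ell_u^0|\le2k_u$ then show that $\limsup U^{-1}\sum_uE\sup_\phi|\ell_u(\phi)-\ell_u^0(\phi)|$ is arbitrarily small when $\tau_0$ is small. By Eq. (9), we may therefore assume $E\mathcal E\le\epsilon U$ for the whole pass.

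Consider a window of units $v+1,\dots,v+B$, with $v\ge1$ and $B$ fixed. Let $q_v$ be the weighted empirical law of $\phi$ just before the last resampling in unit $v$. Condition on the data and on the algorithm up to that time. Let $\hat Z$ be the product of the average weights in the window. For a function $F(\phi,\psi)$, let $\hat F$ be its swarm average at $(\phi,\psi_{v+B})$ at the end of the window, and define
$$
\gamma(F)=\int q_v(d\phi)\,W_\phi\Big[e^{\sum_{u=v+1}^{v+B-1}\ell_u(\boldsymbol\phi_u)}\iint\hat\pi_{v+B}(d\psi)\,Q(Y_{v+B},\boldsymbol\phi_{v+B},\psi,d\psi')\,F(\phi^{(N)}_{v+B},\psi')\Big].
$$
For $|F|\le1$, the conditional mean square error satisfies
$$
E\big[\{\hat Z\hat F-\gamma(F)\}^2\big]\le\frac{BN+1}J\exp\Big(2\sum_{u=v+1}^{v+B}k_u\Big). \tag{10}
$$

To see this, form $\hat Z_{t-1}J^{-1}\sum_j\beta_t(\xi_{t,j})$ as in Lemma 2. Now $\beta_t$ includes the terminal factor $F$, and is computed with each later $\psi_u$ drawn from $\hat\pi_u$. At a change of unit, the law of the resampled $\phi$ does not depend on $j$. Summing over $j$ therefore averages $\psi_u$ exactly over $\hat\pi_u$, and the process is again a martingale. It runs from $\gamma(F)$ to $\hat Z\hat F$ in $BN+1$ increments. Each new value is an average of $J$ conditionally independent terms bounded by $\exp(\sum k_u)$, which gives Eq. (10).

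If $F$ is bounded above and away from zero, Eq. (10) and dominated convergence give $E|\log(\hat Z\hat F)-\log\gamma(F)|\to0$, uniformly in $v$. We use this twice.

First take $F=1$, with $B$ a multiple of $b$ so large that $C_\tau\le\epsilon B$. Summing Eq. (7) over windows shows that the product $\hat Z_{\rm pass}$ for the whole pass satisfies
$$
E\log\hat Z_{\rm pass}\ge U(G^*-3\epsilon)-o(U).
$$

Next take $B=b$ and $F=\exp(\Delta b\,1\{|\phi-\phi'_m|>\eta\})$. Let $p_u$ be the fraction of particles farther than $\eta$ from $\phi'_m$ after unit $u$. Jensen's inequality gives $\log\hat F\ge\Delta b\,p_{v+b}$. Summing Eq. (8) over blocks gives
$$
E\log\hat Z_{\rm pass}+\Delta b\sum_{u\text{ ends a block}}Ep_u\le U(G^*+2\epsilon)+o(U).
$$
Subtract the two bounds, and average over the $b$ possible alignments of the blocks. We obtain $\limsup U^{-1}\sum_uEp_u\le5\epsilon/\Delta<\eta$, which proves the first assertion.

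Finally, take $B=1$ and $F=g(Y_u,\psi)$, for a uniformly chosen unit $u=v+1$. By Eq. (10), $\hat F-\gamma(F)/\gamma(1)\leadsto0$. The expected mass of $q_v$ farther than $\eta$ from $\phi'_m$ is $Ep_v$, and the movement of the walk within one unit vanishes with $\tau$. By continuity, we may replace $\boldsymbol\phi_u$ by $\phi'_m$ in $\gamma$. By the induction hypothesis, we may then replace $\hat\pi_u$ by $\pi_{m-1}^{Y_u}$. The denominators are at least $e^{-k_u}$, so the ratio is asymptotic to $\int g(Y_u,\psi)\,\pi_m^{Y_u}(d\psi)$. Later units do not alter $\Psi_{u,1:J}$, and $g$ is bounded, so the second assertion follows. ∎

### B.5 Exponentially many particles

Suppose there is no shared parameter. Apply the martingale argument for Eq. (10) to the entire run of PIF, including the initial draw. The normalizing constant is at least $\exp(-M\sum k_u)$. Given the data, the swarm average of a function bounded by one therefore has mean square error at most
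$$
4(MUN+1)\exp\Big(4M\sum_uk_u\Big)\Big/J
$$
relative to the exact Bayes map. This tends to zero almost surely if $J\ge e^{CU}$ with $C>4M\,Ek(Y)$.

## Appendix C. Proof of Theorem 2

Choose $\epsilon\in(0,1)$ with $\epsilon\le h\le1/\epsilon$. For fixed $(y,\phi)$,
$$
\mu(d\psi)\,Q(y,\phi,\psi,d\psi')=\mu(d\psi)\,\mu(d\psi')\int h(\psi,\zeta)f(y;\phi,\zeta)h(\zeta,\psi')\,\mu(d\zeta).
$$
This measure is symmetric and has mass $\bar f(y;\phi)$. Hence $p^y_\phi$ is invariant for $P=Q/z$. Also $P(\psi,\cdot)\ge\epsilon\mu$, because the last move is by $H$. Write $P=\epsilon\mu+(1-\epsilon)P'$. Joint convexity of relative entropy and the data processing inequality give
$$
\mathrm{KL}(\nu P\,\|\,p^y_\phi)\le(1-\epsilon)\,\mathrm{KL}(\nu\,\|\,p^y_\phi).
$$

For $m\ge1$, the density of $\nu_m^y$ with respect to $\mu$ lies in $[\epsilon,1/\epsilon]$. For such laws, the free energy
$$
\mathcal L(\phi,\nu)=E\!\int\!\log z(Y,\phi,\psi)\,\nu^Y(d\psi)-E\,\mathrm{KL}(\nu^Y\|\mu)=\ell_\mu(\phi)-E\,\mathrm{KL}(\nu^Y\|p_\phi^Y)
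$$
is finite and at most $Ek(Y)$. Put $d_m=E\,\mathrm{KL}(\nu_{m-1}^Y\|p_{\phi_m}^Y)$. For $m\ge2$, the contraction and then the definition of $\phi_m$ give
$$
\mathcal L(\phi_m,\nu_m)\ge\mathcal L(\phi_m,\nu_{m-1})+\epsilon d_m\ge\mathcal L(\phi_{m-1},\nu_{m-1})+\epsilon d_m .
$$
Thus $\sum d_m<\infty$. The first assertion follows from one more use of the contraction.

Suppose $\phi_m\to\phi_\infty$ along a subsequence. By Pinsker's inequality and (A3), $\nu_{m-1}^Y\to p^Y_{\phi_\infty}$ in total variation, in probability. Since $|\log z|\le k$, the objective in Eq. (2) converges uniformly to
$$
G_\infty(\phi)=E\int\log z(Y,\phi,\psi)\,p^Y_{\phi_\infty}(d\psi).
$$
So $\phi_\infty$ maximizes $G_\infty$ over the box. Differentiating under the integrals gives
$$
\nabla G_\infty(\phi_\infty)=E\,\frac{\int\nabla z(Y,\phi_\infty,\psi)\,\mu(d\psi)}{\bar f(Y;\phi_\infty)}=\nabla\ell_\mu(\phi_\infty),
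$$
which proves the second assertion. ∎

## Appendix D. Proof of Theorem 3

We first take $A=\infty$. Let $c_n=a_0+\dots+a_n$, and put
$$
\mathbf c=(c_1,\dots,c_N)^T,\qquad C=\mathbf 1^T\mathbf c,\qquad c_*=c_{N+1}.
$$
Let $\Omega$ be the $N\times N$ matrix with entries $c_{\min(n,n')}$. In iteration $m$, write $s=\sigma_m^2$. Implied constants are uniform in $m$, the schedule, and $\phi\in[1/4,2]$.

**The Gaussian recursions.** Suppose that $\psi\sim\mathcal N[x,v]$ on entering a unit. In the perturbed model, the observations have mean $x\mathbf 1$ and covariance $\Sigma=\phi I+s\Omega+v\mathbf{11}^T$. Their covariance with the outgoing parameter is $\mathbf h=s\mathbf c+v\mathbf 1$. With $\mathbf g=\Sigma^{-1}\mathbf h$, the posterior of that parameter is
$$
\mathcal N\big[x+\mathbf g^T(y-x\mathbf 1),\ v+sc_*-\mathbf g^T\mathbf h\big].
$$
For small $t=s+v$,
$$
\mathbf g=\mathbf h/\phi+O(t^2),\qquad \gamma:=\mathbf 1^T\mathbf g\asymp t,\qquad \mathbf g^T\mathbf h\asymp t^2 .
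$$

Both recursions therefore produce laws $\mathcal N[\lambda_m^Ty,V_m]$, with $\lambda_0=0$, $V_0=\sigma_0^2$ and $\lambda_m=(1-\gamma_m)\lambda_{m-1}+\mathbf g_m$. They differ as follows:
$$
\begin{aligned}
\text{PIF:}&\quad v=0,&V_m&=(1-\gamma_m)^2V_{m-1}+sc_*-\mathbf g_m^T\mathbf h_m,\\
\text{MPIF:}&\quad v=V_{m-1},&V_m&=V_{m-1}+sc_*-\mathbf g_m^T\mathbf h_m .
\end{aligned}
$$

For MPIF, $V_m\le V_{m-1}-c'V_{m-1}^2+sc_*$ for a constant $c'>0$. By induction $V_m=O(\bar\sigma)$, and $V_m\to0$ since $s\to0$. So in both recursions $t=O(\bar\sigma)$ and $t\to0$, and we may assume $0<\gamma_m\le1/2$. Since $|\mathbf g_m|=O(\gamma_m)$, the vectors $\lambda_m$ are bounded. For PIF, $V_m\le(1-\gamma_m)V_{m-1}+O(\gamma_m)$, so $V_m$ is bounded too. These bounds hold for any sequence of values of $\phi$.

Up to a constant, the objective is $-\frac12\log\det\Sigma-\frac12\operatorname{tr}(\Sigma^{-1}S)$. Here $S$ is the second moment matrix of $Y-(\lambda_{m-1}^TY)\mathbf 1$, with $V_{m-1}\mathbf{11}^T$ added in the case of PIF. As a function of $p=1/\phi$, the objective is within $O(t)$ of $\frac N2\log p-\frac p2\operatorname{tr}S$ in the $C^2$ norm. For small $\bar\sigma$ it is uniformly strictly concave in $p$, so its maximizer is unique.

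Let $\Pi$ be the projection onto $[1/4,2]$ and let $\bar Y=\mathbf 1^TY/N$. The maximizers satisfy
$$
\begin{aligned}
\phi_m&=\Pi\big\{1-1/N+E(\lambda_{m-1}^TY-\bar Y)^2+V_{m-1}\big\}+O(t),\\
\phi'_m&=\Pi\big\{1-1/N+E(\lambda_{m-1}^TY-\bar Y)^2\big\}+O(t),
\end{aligned} \tag{11}
$$
each with the $\lambda$ and $V$ of its own recursion.

We will use an elementary fact. If $\gamma_m\to0$, $\sum\gamma_m=\infty$ and $e_m\le(1-\gamma_m)e_{m-1}+O(\gamma_m^2)$, then $\limsup e_m\le0$.

**Part (b).** For MPIF, $V_m\ge V_{m-1}\{1-O(V_{m-1})\}$. If $\sum V_m$ were finite, this would bound $V_m$ away from zero, a contradiction. Hence $\sum\gamma_m=\infty$.

For a constant $K>0$,
$$
|\mathbf g_m-\gamma_m\mathbf 1/N|\le Ksc_*+O(\gamma_m^2)=K(V_m-V_{m-1})+O(\gamma_m^2).
$$
The elementary fact therefore applies to $e_m=|\lambda_m-\mathbf 1/N|-KV_m$. It gives $\lambda_m\to\mathbf 1/N$, and Eq. (11) gives $\phi'_m\to1-1/N$.

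**Part (c).** Suppose first that $\sum\sigma_m^2<\infty$. The increments of $\lambda_m$ and $V_m$ are $O(\sigma_m^2)$, so both converge. Moreover, $V_m\ge V_0\prod_{k\ge1}(1-\gamma_k)^2>0$. By Eq. (11), $\phi_m$ has a limit greater than $1-1/N$.

Now suppose that $\sum\sigma_m^2=\infty$. Since $\mathbf g_m-\gamma_m\mathbf c/C=O(\gamma_m^2)$, the elementary fact gives $\lambda_m\to\mathbf c/C$. The entries of $\mathbf c/C-\mathbf 1/N$ sum to zero, so the true unit mean cancels and $E(\lambda_m^TY-\bar Y)^2\to|\mathbf c|^2/C^2-1/N$. Put $\rho=1-2/N+|\mathbf c|^2/C^2$, which is at least $1-1/N$. Then $\phi_m=\Pi(\rho+V_{m-1})+o(1)$, and
$$
V_m-V_{m-1}=\sigma_m^2\Big\{c_*-\frac{2CV_{m-1}}{\Pi(\rho+V_{m-1})}+o(1)\Big\}.
$$
Apart from the $o(1)$ term, the expression in braces is continuous and strictly decreasing in $V_{m-1}$, with a single positive zero $V_\infty$. The steps tend to zero. Outside any neighborhood of $V_\infty$, they eventually point toward it and have size at least a constant times $\sigma_m^2$. Hence $V_m\to V_\infty$. Solving for the zero gives
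$$
\kappa=\rho+V_\infty=\frac{1-2/N+|\mathbf c|^2/C^2}{1-c_*/(2C)},
$$
provided this value is at most $2$, as it is in each of our cases.

For the entry pattern, $\mathbf c=\mathbf 1$ and $c_*=1$. For entry and exit, $\mathbf c=\mathbf 1$ and $c_*=2$. For the standard pattern,
$$
c_*=N+1,\qquad C=\frac{N(N+3)}2,\qquad \frac{|\mathbf c|^2}{C^2}=\frac1N\Big\{1+\frac{N^2-1}{3(N+3)^2}\Big\}.
$$
Substitution gives the three stated values.

**Part (a).** We prove two claims by induction on $m$, for either recursion. First, for each $y$, the law of $\psi$ converges in total variation as $A\to\infty$. Second, each of its moments is bounded by a polynomial in $|y|$, uniformly in $A\ge1$. Both claims hold at $m=0$.

The truncated kernels converge in total variation to the Gaussian ones, and their increments have uniformly bounded moments. Let $R=\sum_{n=1}^N(y_n-\psi^{(n)})^2$. The likelihood weight is proportional to $e^{-pR/2}$, a decreasing function of $R$, so reweighting by it cannot increase any moment of $R$. Since $|\psi^{(N)}|\le|y_N|+\sqrt R$, the moment bounds pass from $m-1$ to $m$.

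Each objective is an average of terms $\frac N2\log\{p/(2\pi)\}+\log Ee^{-pR/2}$. By Jensen's inequality, the last logarithm lies between $-pER/2$ and $0$. Its derivatives in $p$ are polynomials in the reweighted moments of $R$. Uniform integrability now shows that the objective converges pointwise as $A\to\infty$, and that its first three derivatives are uniformly bounded. It therefore converges in $C^2$.

The limit is uniformly strictly concave in $p$. So the maximizer is unique for large $A$, and it converges to the maximizer at $A=\infty$. Convergence in total variation then passes through Eqs. (2) and (3), completing the induction. Together with the moment bounds, it gives convergence of the joint moments. ∎

### D.1 Proof of Corollary 1

For PIF with $A=\infty$, let $d_m(y)=\lambda_m^Ty-\bar y$ and $b_m=\{Ed_m(Y)^2\}^{1/2}$. The observation errors have unit variance, so $b_m\ge|\lambda_m-\mathbf 1/N|$. Also
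$$
1-\mathbf 1^T\lambda_m=\prod_{k\le m}(1-\gamma_k)>0,
$$
so every $b_m$ is positive. If $\sum\sigma_m^2<\infty$, this product is bounded away from zero. Otherwise $\lambda_m\to\mathbf c/C\ne\mathbf 1/N$. In both cases $\epsilon_0:=\frac12\inf_mb_m>0$.

The MLE of $\psi_u$ is $\hat\psi(Y_u)$, the projection of $\bar Y_u$ onto $[-A,A]$. Apply Theorem 1(a) to $g(y,\psi)=d_M(y)\{\psi-\hat\psi(y)\}$. By Theorem 3(a), the limiting average of $g$ tends to $b_M^2$ as $A\to\infty$. Since $g$ is affine in $\psi$, the same limit holds for the swarm mean $\bar\Psi^M$. The Cauchy–Schwarz inequality gives
$$
\frac{|\bar\Theta^M-\hat\theta|}{\sqrt U}\ge\frac{U^{-1}\sum_ug(Y_u,\bar\Psi^M_u)}{\{U^{-1}\sum_ud_M(Y_u)^2\}^{1/2}} .
$$
For large $A$ and small $\tau_{1:M}$, the right side exceeds $b_M/2\ge\epsilon_0$ with limiting probability at least $0.9$, along every sequence with $U,J\to\infty$ and $\log J=o(U)$. If no $c$ worked in (a), the counterexamples for $c=1,1/2,1/3,\dots$ would form such a sequence, a contradiction.

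For MPIF we showed that $\lambda_m\to\mathbf 1/N$. Choose $M$ with $E(\lambda_M^TY-\bar Y)^2<\epsilon^2/4$. For large $A$, the same bound holds for $E\{\int\psi\,\pi_M^Y(d\psi)-\hat\psi(Y)\}^2$, by the two claims in the proof of Theorem 3(a). Apply Theorem 1(b) with $g=\psi$. Since $\psi$ is bounded, the average squared difference also vanishes, and the shared coordinate contributes only $O(1)$ to $|\bar\Theta^M-\hat\theta|^2$. For small $\tau_{1:M}$, the bound in (b) thus holds with limiting probability at least $0.9$ along every sequence with $U,J\to\infty$. The same contradiction argument supplies $c$. ∎
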